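# Likelihood ratio confidence intervals are valid across the curve for every monotone treatment effect curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio intervals for a monotone curve are calibrated at a single point, where the curve is assumed to behave like a symmetric power, and are then drawn along the whole curve. We show that, with a suitable critical value, monotonicity alone guarantees their average coverage. In the white noise model, the likelihood ratio statistic at a uniformly chosen location has mean at most one for every monotone curve, with equality exactly for constant curves. The critical value 4.84 gives average coverage of at least 95% for all monotone curves, including those with kinks, jumps and plateaus. The constant curve is least favorable at every level, up to a universal factor, and the smallest critical value valid for all curves is asymptotic to $\frac94\log(1/\alpha)$. We transfer the coverage guarantee to doubly robust intervals for a causal dose-response curve, with no smoothness assumption on the curve and only global $L^2$ rates for the nuisance estimators. We also prove, at high confidence levels, the ordering of pointwise critical values by flatness that was conjectured by Doss.

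## 1 Introduction

We study confidence intervals for a monotone curve that are formed by inverting likelihood ratio (LR) tests. The method is due to Banerjee and Wellner [BW01], and it needs neither a bandwidth for the curve nor an estimate of its derivative. Doss [Dos25] brought it to the causal dose-response curve $\theta_0$. He showed that if $\theta_0(a)-\theta_0(a_0)$ behaves near $a_0$ like a multiple of $\operatorname{sign}(a-a_0)|a-a_0|^\beta$, then a doubly robust LR statistic converges to a multiple of a variable $\mathbb D_\beta$. His simulations suggest that $\mathbb D_\beta$ increases stochastically with $\beta$. He conjectured that the driftless case is the largest, so that one critical value would serve for every degree of flatness.

A monotone curve need not resemble any of these local models. It can have kinks, jumps and plateaus at every scale. The simulations in [Dos25] show the intervals failing at a kink, and near the end of a plateau the statistic can be arbitrarily large (Remark 3.1). Yet the intervals are usually computed at all doses and plotted together. We therefore ask what fraction of the doses such a plot covers, when nothing is known except monotonicity.

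The answer rests on an exact inequality. Let $S_t$ be the LR statistic for the true value at $t$, in white noise on $[0,T]$. For every monotone curve,

$$\frac1T\int_0^T \mathbb E S_t\,dt\le 1,$$

with equality only when the curve is constant. Thus the single degree of freedom in Wilks' theorem survives as a sharp bound on average, although it fails at individual points.

Our contributions are the following.

* Theorem 3.1 proves this inequality. It also shows that the constant curve is extremal for the whole profile of each one-sided mean.
* Theorem 3.2 gives explicit critical values that are valid across the curve for all monotone curves. It compares every curve with the constant one and finds the exact worst-case tail exponent, $4/9$. Consequently even $\chi^2_1$ critical values are too small at high confidence levels.
* Theorem 3.3 finds the tail exponent of each $\mathbb D_\beta$ and shows that it is strictly monotone in $\beta$.
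* Theorem 4.1 proves the coverage guarantee for doubly robust intervals, and shows that their lengths adapt to the local shape of the curve.

Our coverage statements are averages over doses. They are not simultaneous, and they do not apply to one prespecified dose. Theorem 3.3 settles Doss's pointwise conjecture only in the tail, and we do not prove it at all levels.

Section 2 sets up notation and the method. Section 3 treats white noise and Section 4 treats the causal model. Proofs are in Appendices A–E, and Appendix F states the results on Brownian motion that we quote.

### 1.1 Literature on inference for monotone curves

Pointwise LR theory is developed in [BW01, Ban07, GJ15]. Deng, Han and Zhang [DHZ21] note that the LR limit depends on the local smoothness. They also report undercoverage of LR intervals near the ends of the design, and they propose a different pivot. The bootstrap of [CJN23] adapts over a range of flatness levels. Mallick, Sarkar and Kuchibhotla [MSK23] obtain limits with general convex drift, and they obtain uniformly valid intervals on subclasses where the limit is symmetric.

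Other constructions are honest over all monotone functions, notably the pointwise intervals of [CLX13] and the bands of [Düm03, YB19]. Our subject is the LR interval itself. Exact formulas for the risk of isotonic regression at a constant curve are classical; see [SGP19] and its references.

Average coverage goes back to Wahba [Wah83] and Nychka [Nyc88]. It was studied over smoothness classes in [CLM14], and a related criterion appears in [HH13]. In the causal setting we use the pseudo-outcomes of [KMMS17], which were combined with isotonic regression in [WGC20].

## 2 Notation and problem setup

### 2.1 The likelihood ratio statistic

Write $x_+=\max(x,0)$ and $x_-=(-x)_+$. Let $|E|$ be the Lebesgue measure of $E$ and $\Phi$ the standard normal distribution function. For a continuous path $X$ on $[0,T]$ and a level $c$, put $X^c(u)=X(u)-cu$ and

$$L_t(c)=X^c(t)-\min_{[0,t]}X^c,\qquad R_t(c)=X^c(t)-\min_{[t,T]}X^c,\qquad D_t=L_t-R_t.$$

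As functions of $c$, $L_t$ is nonincreasing and $R_t$ is nondecreasing. Define

$$S_t^+(c)=2\int_c^\infty (D_t(v))_+\,dv,\qquad S_t^-(c)=2\int_{-\infty}^c (D_t(v))_-\,dv, \tag{1}$$

and $S_t(c)=S_t^+(c)+S_t^-(c)$. At most one of the two terms is nonzero. We often use

$$(D_t(c))_+=\min_{[t,T]}X^c-\min_{[0,T]}X^c. \tag{2}$$

Time reversal exchanges $S^+$ and $S^-$, so in proofs we treat only $S^+$.

The next lemma identifies (1) as the LR statistic. Up to sign and scaling, $D_t$ is the Lagrange multiplier used in [GJ15, Dos25].

**Lemma 2.1.** (a) *Given data $y_i$ and weights $w_i>0$, let $\tau_k=\sum_{i\le k}w_i$, and let $X$ interpolate linearly the values $X(\tau_k)=\sum_{i\le k}w_iy_i$, $0\le k\le n$. Consider the minimum of $\sum_i w_i(y_i-\vartheta_i)^2$ over nondecreasing $\vartheta$. The constraint $\vartheta_k\le c$ raises this minimum by $S^+_{\tau_k}(c)$. The constraint $\vartheta_k\ge c$ raises it by $S^-_{\tau_{k-1}}(c)$. The constraint $\vartheta_k=c$ raises it by the sum of the two.*

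(b) *For any continuous $X$ and $0<t<T$, adding $\int_0^\cdot\varphi$ to $X$ changes $\sqrt{S_t^\pm(c)}$ by at most $\|\varphi\|_{L^2[0,T]}$.*

### 2.2 The white noise model

In this model we observe

$$X(t)=\int_0^t f(u)\,du+W(t),\qquad 0\le t\le T.$$

Here $W$ is standard Brownian motion and $f$ is bounded and nondecreasing. We take $f$ right-continuous. The length $T$ plays the role of the sample size. We abbreviate $S_t^\pm=S_t^\pm(f(t))$ and $S_t=S_t(f(t))$.

The LR interval with critical value $q$ is $\{c:S_t(c)\le q\}$. The expected fraction of locations at which it misses is

$$\alpha_f(q)=\frac1T\int_0^T\mathbb P(S_t>q)\,dt.$$

Write $\alpha_0(q)$ for its value when $f$ is constant, and put $\alpha^*(q)=\sup_f\alpha_f(q)$. By Brownian scaling, neither depends on $T$.

Formula (1) also applies on the whole line with $f(t)=\operatorname{sign}(t)|t|^\beta$, and then $S_0(0)$ has the law of $\mathbb D_\beta$. Indeed, $-D_0'(c)$ is the distance between the two one-sided minimizers of $X^c$. Integration by parts therefore turns (1) into the integrated difference of squared slopes used in [BW01, Dos25]. We let $\mathbb D_\infty$ denote $S_0(0)$ for driftless Brownian motion on $[-1,1]$.

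### 2.3 Causal notation and method

We observe $n$ independent copies of $(\mathbf L,A,Y)$, consisting of covariates, a dose with a continuous distribution, and an outcome. Let $\mu_0(a,\mathbf l)=\mathbb E(Y\mid A=a,\mathbf L=\mathbf l)$. Let $g_0$ be the density of $(A,\mathbf L)$ with respect to the product of its marginals. The target is

$$\theta_0(a)=\int\mu_0(a,\mathbf l)\,dP_{\mathbf L}(\mathbf l).$$

This is the dose-response curve under the usual identification conditions [KMMS17].

Split the sample into a fixed number of folds. For fold $k$, use the other folds to construct four estimates:

* $\hat\mu_k$ of $\mu_0$;
* $\hat g_k$ of $g_0$;
* $\hat m_k(a)$ of $\int\hat\mu_k(a,\mathbf l)\,dP_{\mathbf L}(\mathbf l)$;
* $\hat\kappa_k(a)>0$ of the conditional variance of the pseudo-outcome.

For an observation $i$ in fold $k$, set

$$\hat\xi_i=\frac{Y_i-\hat\mu_k(A_i,\mathbf L_i)}{\hat g_k(A_i,\mathbf L_i)}+\hat m_k(A_i),\qquad \hat w_i=\frac1{\hat\kappa_k(A_i)}.$$

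Pool the folds and relabel so that $A_1<\dots<A_n$. Let $S_{n,i}(c)=S^+_{n,i}(c)+S^-_{n,i}(c)$ be the cost of the constraint $\vartheta_i=c$ in Lemma 2.1(a), for the data $\hat\xi$ and the weights $\hat w$. This is the statistic of [Dos25] with cross-fitted pseudo-outcomes and inverse-variance weights.

Let $\mathrm{CI}_i$ be the interval $\{c:S_{n,i}(c)\le q\}$, extended by a margin $\eta_n\ge0$ at each end. The margin allows for nuisance bias and can often be zero.

## 3 Monotone curves in white noise

### 3.1 An inequality of Wilks type

**Theorem 3.1.** *The following hold for every bounded nondecreasing $f$ and for each sign.*

(a) *We have*

$$\frac1T\int_0^T\mathbb ES_t^\pm\,dt\le\frac12,$$

*with equality if and only if $f$ is constant almost everywhere.*

(b) *For every nondecreasing convex $\Psi:[0,\infty)\to\mathbb R$,*

$$\frac1T\int_0^T\Psi(\mathbb ES_t^\pm)\,dt\le\int_0^1\Psi\Big(\frac12\log\frac1u\Big)\,du.$$

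*Equality holds for constant $f$, for which $\mathbb ES_t^+=\frac12\log\frac T{T-t}$ and $\mathbb ES_t^-=\frac12\log\frac Tt$.*

The proof, in Appendix B, integrates over levels instead of locations. At each level $c$, the process $L_t(c)$ is a reflected Brownian motion with drift. Its second moment defines a function of $c$ that increases by at most $T$ in total. Monotonicity of $f$ implies that the derivative of this function bounds the contribution of level $c$ to the statistic.

**Remark 3.1.** Averaging is necessary. By Lemma 2.1(b) and the Gaussian Poincaré inequality, $\sqrt{S_t^+}$ has variance at most one. For constant $f$ it follows that $S_t\to\infty$ in probability as $t\uparrow T$. A jump whose size tends to infinity acts on the points to its left as the end of the interval does. So no finite critical value is valid at a given interior point for all monotone curves.

### 3.2 Coverage across the curve

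For $0\le p\le1$ and $q\ge\frac12$, define

$$\Sigma_q(p)=\int_0^{\sqrt q}2u\,\Phi\big(\Phi^{-1}(p)+\sqrt q-u\big)\,du,$$

$$\bar\alpha(q)=2\int_0^1\exp\big(-2\min\{\Sigma_q(p),\,q-\tfrac12\}\big)\,dp.$$

**Theorem 3.2.**

(a) *For $q\ge\frac12$, we have $\alpha^*(q)\le\bar\alpha(q)$.*

(b) *For $q>0$, we have $\alpha_0(q)\le\alpha^*(q)\le162\,\alpha_0(q)$.*

(c) *As $q\to\infty$, $q^{-1}\log\alpha^*(q)\to-4/9$. Hence, as $\alpha\downarrow0$,*

$$\inf\{q:\alpha^*(q)\le\alpha\}\sim\tfrac94\log(1/\alpha).$$

Numerical integration of the formula for $\bar\alpha$ gives the following values.

| $q$ | $1.8^2=3.24$ | $2.2^2=4.84$ | $2.9^2=8.41$ |
|---|---|---|---|
| $\bar\alpha(q)$ | 0.104 | 0.048 | 0.008 |

So comparing the root of the LR statistic with 2.2, in place of the parametric 1.96, gives 95% average coverage for every monotone curve. This is conservative at a point with positive derivative, where the limiting critical value is about 2.3 rather than 4.84. Part (c) shows that some increase is unavoidable at high confidence levels, since the $\chi_1^2$ quantile is only asymptotic to $2\log(1/\alpha)$. We do not know whether the constant in (b) can be replaced by one.

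### 3.3 Flatness at a single point

**Theorem 3.3.** *For $0<\beta\le\infty$, let $y_\beta\in(0,1)$ solve*

$$y^{1+1/\beta}(1+y)=\frac1{4+2/\beta}.$$

*Then*

$$\lim_{q\to\infty}q^{-1}\log\mathbb P(\mathbb D_\beta>q)=-\big(\tfrac12+y_\beta\big),$$

*and $y_\beta$ is strictly decreasing in $\beta$. In particular, if $\beta<\beta'\le\infty$, then the upper $\alpha$ quantile of $\mathbb D_\beta$ is smaller than that of $\mathbb D_{\beta'}$ for all sufficiently small $\alpha$.*

As $\alpha\downarrow0$, the critical value divided by $\log(1/\alpha)$ thus tends to about 1.17 for $\mathbb D_1$ and to $\sqrt2$ for $\mathbb D_\infty$. Validity across the curve requires $9/4$. The constant curve gives the heaviest tail in both problems, but calibrating at its midpoint is not enough for the second.

## 4 Causal isotonic regression

### 4.1 Modeling assumptions

The distribution of the data may change with $n$, while the constant $K_0$ below may not. The conclusions are therefore uniform over any class on which the assumptions hold uniformly. The norm $\|\cdot\|_2$ refers to the joint law of $(A,\mathbf L)$.

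**Assumption CM.** The curve $\theta_0$ is nondecreasing, $\mathbb E(Y^4\mid A,\mathbf L)\le K_0$, and $K_0^{-1}\le g_0\le K_0$.

**Assumption N1.** We have $|\hat\mu_k|,|\hat m_k|\le K_0$ and $K_0^{-1}\le\hat g_k\le K_0$. There are nonrandom $\mu_\infty$ and $g_\infty$ with the same bounds, such that $\mu_\infty=\mu_0$ or $g_\infty=g_0$, and

$$\|\hat\mu_k-\mu_\infty\|_2+\|\hat g_k-g_\infty\|_2+\|\hat m_k-m_\infty\|_2\to_p0.$$

Here $m_\infty=\int\mu_\infty(\cdot,\mathbf l)\,dP_{\mathbf L}(\mathbf l)$.

**Assumption N2.** Let $\xi$ be the pseudo-outcome built from $(\mu_\infty,g_\infty,m_\infty)$, and let $\kappa(a)=\operatorname{Var}(\xi\mid A=a)$. Then $\kappa\ge K_0^{-1}$ and $\sup_a|\hat\kappa_k(a)-\kappa(a)|\to_p0$.

The last assumption compares the doubly robust remainder with the local rate of estimation. Put

$$r_n=\max_k\Big\{\|\hat\mu_k-\mu_0\|_2\,\|\hat g_k-g_0\|_2+\Big\|\hat m_k-\int\hat\mu_k(\cdot,\mathbf l)\,dP_{\mathbf L}(\mathbf l)\Big\|_2\Big\},$$

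$$\rho_{n,i}=\min_{1\le j<\min(i,\,n+1-i)}\big\{\theta_0(A_{i+j})-\theta_0(A_{i-j})+j^{-1/2}\big\},$$

where an empty minimum is infinite. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data.

**Assumption N3.** $r_n/(\eta_n+\rho_{n,I})\to_p0$.

### 4.2 Coverage and length

**Theorem 4.1.** *Let Assumptions CM and N1–N3 hold, and put $w_i=1/\kappa(A_i)$. For every $q'\in(0,q)$,*

$$\limsup_{n\to\infty}\ \mathbb E\,\frac{\sum_iw_i\,\mathbf 1\{\theta_0(A_i)\notin\mathrm{CI}_i\}}{\sum_iw_i}\le\alpha^*(q').$$

*In particular, for $q>\frac12$ the left side is at most $\bar\alpha(q)$. Moreover,*

$$|\mathrm{CI}_I|=O_p(\rho_{n,I}+\eta_n).$$

When $\kappa$ is constant, the ratio in the theorem is the fraction of observed doses that are missed. The rate $\rho_{n,I}$ is always $O_p(n^{-1/3})$. It is $O_p(n^{-1/2})$ for a curve with a bounded number of constant pieces.

**Remark 4.1.** The pointwise theory of [Dos25] controls the nuisance errors at every dose near $a_0$. Assumption N3 uses only errors integrated over the dose, which are what prediction guarantees usually provide.

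The second term of $r_n$ is $O_p(n^{-1/2})$ if $\hat m_k$ averages $\hat\mu_k$ over a fixed fraction of the covariates not used to fit it. If $\rho_{n,I}$ has order $n^{-1/3}$, then a product of errors that is $o_p(n^{-1/3})$ allows $\eta_n=0$. For a flat curve the error of $\hat m_k$ need not be negligible. Any margin with $r_n=o_p(\eta_n)$ covers all curves at once. In ordinary monotone regression, where $\hat\xi_i=Y_i$, we have $r_n=0$ and no margin is needed.

# Appendices

## A Proof of Lemma 2.1

(a) Take $K>\max(|c|,|y_1|,\dots,|y_n|)$. It suffices to consider nondecreasing $\vartheta\in[-K,K]^n$. With $j(v)=\#\{i:\vartheta_i\le v\}$,

$$\sum_iw_i(y_i-\vartheta_i)^2=\sum_iw_i(y_i-K)^2+2\int_{-K}^KX^v(\tau_{j(v)})\,dv.$$

Up to a null set, every nondecreasing $j(\cdot)$ arises in this way. The constraint $\vartheta_k\le c$ says that $j(v)\ge k$ for $v>c$.

The largest minimizer of $j\mapsto X^v(\tau_j)$ is nondecreasing in $v$. So is the largest minimizer over $j\ge k$, and the second is at least the first. Both problems are therefore solved by minimizing the integrand at each $v$. By (2), the difference of their values is $S^+_{\tau_k}(c)$.

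The constraint $\vartheta_k\ge c$ is symmetric. The unconstrained solution satisfies one of the two inequalities. By convexity, imposing the other costs the same as imposing equality.

(b) For the data in (a), $S^+=d^2(y,C)-d^2(y,\mathcal M)$ in the weighted Euclidean norm, where $C\subset\mathcal M$ are closed convex sets. Let $\hat\vartheta^0$ and $\hat\vartheta$ be the projections of $y$ onto them. Then $\nabla S^+=2(\hat\vartheta-\hat\vartheta^0)$, and the projection inequality gives $\|\hat\vartheta-\hat\vartheta^0\|^2\le S^+$. Hence $\sqrt{S^+}$ is 1-Lipschitz.

For a general path, interpolate on finer and finer grids containing $t$. This replaces $\varphi$ by its cell averages, which does not increase its norm. Finally, $S_t^+(c)$ is continuous in the uniform norm. This holds because $D_t$ is 2-Lipschitz in the path, and $D_t(v)\to-\infty$ as $v\to\infty$, locally uniformly in the path. ∎

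## B Proof of Theorem 3.1

**Lemma B.1.** *Let $\nu$ be bounded and nondecreasing on $[0,b]$. Put $\gamma(s)=\int_0^s\nu$, $B=W-\gamma$ and $M_s=\max_{[0,s]}B$. Let $\ell$ be the almost surely unique maximizer of $B$ on $[0,b]$. Then*

$$\mathbb E[\ell M_b]\ge2\,\mathbb E\int_0^b(M_b-M_s)\,ds.$$

*Proof.* Let $\sigma_y$ be the first time that $B$ hits $y>0$, and let $p_y(s)$ be its density on $(0,b]$. Since $\int_0^b(M_b-M_s)\,ds=\int_0^{M_b}\sigma_y\,dy$,

$$\mathbb E\int_0^b(M_b-M_s)\,ds=\int_0^b\!\!\int_0^\infty s\,p_y(s)\,dy\,ds.$$

Differentiate $\mathbb E(\max_s\{B(s)+\epsilon s\})^2$ at $\epsilon=0$, once pathwise and once by the Cameron–Martin formula. This gives $2\mathbb E[\ell M_b]=\mathbb E[M_b^2W(b)]$. Now write $M_b^2=2\int_0^\infty y\,\mathbf 1\{\sigma_y\le b\}\,dy$. Optional stopping replaces $W(b)$ by $W(\sigma_y)=y+\gamma(\sigma_y)$, so

$$\mathbb E[\ell M_b]=\int_0^b\!\!\int_0^\infty y\,(y+\gamma(s))\,p_y(s)\,dy\,ds.$$

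It therefore suffices to show, for each $s$, that

$$\int_0^\infty\{y(y+\gamma(s))-2s\}\,p_y(s)\,dy\ge0. \tag{3}$$

Take $\nu$ right-continuous. Let $e_y(u)=|y(1-u/s)\mathbf e_1+\mathbf b(u)|$ be the Bessel bridge of Lemma F.1. The Cameron–Martin formula and integration by parts give

$$p_y(s)=C_s\,y\,e^{-y^2/(2s)}\,\mathbb Ee^{-J(y)},\qquad J(y)=\nu(0)y+\int_{(0,s]}e_y(u)\,d\nu(u),$$

where $C_s$ does not depend on $y$.

The map $y\mapsto e_y(u)$ has Lipschitz constant $1-u/s$, the measure $d\nu$ is nonnegative, and

$$\nu(0)+\int_{(0,s]}(1-u/s)\,d\nu(u)=\gamma(s)/s.$$

So $J(y)-y\gamma(s)/s$ is nonincreasing in $y$. It follows that

$$p_y(s)=y\,e^{-(y+\gamma(s))^2/(2s)}\,r(y)$$

with $r$ nondecreasing. Finally,

$$\{y(y+\gamma(s))-2s\}\,y\,e^{-(y+\gamma(s))^2/(2s)}=-s\,\frac{d}{dy}\Big[y^2e^{-(y+\gamma(s))^2/(2s)}\Big].$$

This function has integral zero on $(0,\infty)$ and changes sign once, from negative to positive. Its integral against $r$ is therefore nonnegative, which is (3). ∎

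*Proof of Theorem 3.1(a).* Let $b_c=|\{t:f(t)<c\}|$ and

$$\mathcal A(c)=\int_0^{b_c}\Big(\min_{[t,b_c]}X^c-\min_{[0,t]}X^c\Big)_+dt.$$

By Fubini's theorem, and because a minimum over $[t,b_c]$ is at least the minimum over $[t,T]$,

$$\int_0^TS_t^+\,dt=2\int_{\mathbb R}\int_0^{b_c}(D_t(c))_+\,dt\,dc\le2\int_{\mathbb R}\mathcal A(c)\,dc. \tag{4}$$

Define

$$\Lambda(c)=\max_{0\le b\le T}\{b-\mathbb EL_b(c)^2\}.$$

This function is nondecreasing and takes values in $[0,T]$. Itô's formula for the reflected process $L_t(c)$ gives

$$b-\mathbb EL_b(c)^2=2\int_0^b(c-f(t))\,\mathbb EL_t(c)\,dt.$$

Since $f$ is nondecreasing, the maximum is attained at $b=b_c$.

Fix $c$ and let $B(s)=X^c(b_c)-X^c(b_c-s)$ for $0\le s\le b_c$. This process has the form in Lemma B.1, with $\nu(s)=c-f(b_c-s)$. Also,

$$L_{b_c}(c+\epsilon)=\max_s\{B(s)-\epsilon s\},\qquad \mathcal A(c)=\int_0^{b_c}(M_{b_c}-M_s)\,ds.$$

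We have $\Lambda(c+\epsilon)-\Lambda(c)\ge\mathbb EL_{b_c}(c)^2-\mathbb EL_{b_c}(c+\epsilon)^2$. So wherever $\Lambda$ is differentiable,

$$\Lambda'(c)\ge2\,\mathbb E[\ell M_{b_c}]\ge4\,\mathbb E\mathcal A(c).$$

Together with (4), this yields $\int_0^T\mathbb ES_t^+\,dt\le\frac12\int\Lambda'\le T/2$.

If $f$ is not almost everywhere constant, then $0<b_c<T$ on an interval of levels. The inequality in (4) is then strict with positive probability.

If $f=0$, then (2) and the Kac–Spitzer identity (Lemma F.4) give

$$\mathbb E(D_t(c))_+=\int_{T-t}^T\mathbb E\big(W(s)/s-c\big)_+\,ds.$$

Integrating over $c>0$ gives $\mathbb ES_t^+=\int_{T-t}^T(2s)^{-1}ds=\frac12\log\frac T{T-t}$. The average of this function is $\frac12$. ∎

*Proof of Theorem 3.1(b).* We apply (a) on subintervals, following the idea of the John–Nirenberg inequality [JN61]. Put $m(t)=\mathbb ES_t^+$. For $a\le t<b$, identity (2) gives

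$$(D_t(c))_+\le(D_a(c))_++\Big(\min_{[t,b]}X^c-\min_{[a,t]}X^c\Big)_+.$$

Integrate over $c\ge f(t)$ and use $f(t)\ge f(a)$. Then $S_t^+$ is at most $S_a^+$ plus the statistic computed from the data on $[a,b]$ alone. By (a),

$$\int_a^bm(t)\,dt\le(b-a)\big(m(a)+\tfrac12\big). \tag{5}$$

The statistic $S_t^+(c)$ is continuous in $(t,c)$ for $t<T$ and nonincreasing in $c$, and $f$ is upper semicontinuous. By Fatou's lemma, $m$ is lower semicontinuous on $[0,T)$. Also $m(0)=0$. So for $x\ge0$, the set $\{t<T:m(t)>x\}$ is a disjoint union of open intervals $(a,b)$ with $m(a)\le x$. Summing (5) over them gives

$$G(x):=\int_0^T(m(t)-x)_+\,dt\le\tfrac12|\{m>x\}|.$$

The right side equals $-\frac12G'(x)$ almost everywhere. Since $G(0)\le T/2$, we obtain $G(x)\le\frac T2e^{-2x}$.

This is the claim for $\Psi(y)=(y-x)_+$. Every nondecreasing convex $\Psi$ is a constant plus a positive mixture of these functions. ∎

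## C Proof of Theorem 3.2

### C.1 The explicit bound

Let $p(t)=\mathbb P(S_t^+>q)$. By Lemmas 2.1(b) and F.3,

$$\mathbb P\big(\sqrt{S_t^+}>u\big)\ge\Phi\big(\Phi^{-1}(p(t))+\sqrt q-u\big),\qquad 0\le u\le\sqrt q.$$

Hence $\mathbb ES_t^+\ge\Sigma_q(p(t))$.

For $d\ge0$, the map $p\mapsto\Phi(\Phi^{-1}(p)+d)$ is concave, since its derivative is $\exp(-d\Phi^{-1}(p)-d^2/2)$. So $\Sigma_q$ is an increasing concave bijection from $[0,1]$ to $[0,q]$.

Let $\Psi$ equal $\Sigma_q^{-1}$ on $[0,q-\frac12]$ and continue as a straight line through the point $(q,1)$. Then $\Psi$ is nondecreasing and convex, and $p(t)\le\Psi(\mathbb ES_t^+)$.

Let $V$ be exponential with mean $\frac12$. Theorem 3.1(b) and $\mathbb E(V\mid V>q-\frac12)=q$ give

$$\frac1T\int_0^Tp(t)\,dt\le\mathbb E\Psi(V)=\mathbb E\big[\Sigma_q^{-1}(V);\,V\le q-\tfrac12\big]+\mathbb P\big(V>q-\tfrac12\big).$$

The right side equals $\int_0^1\mathbb P(V>\min\{\Sigma_q(p),q-\frac12\})\,dp=\bar\alpha(q)/2$. Adding the bound for $S^-$ proves (a). ∎

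### C.2 Comparison with the constant curve

For $0<t<T$, define the one-sided scales

$$h_+(t)=\sup\{h\le T-t:\ h\,(f(t+h)-f(t))^2\le1\},$$

$$h_-(t)=\sup\{h\le t:\ h\,(f(t)-f(t-h))^2\le1\}.$$

They are positive. By monotonicity, within $[0,T]$,

$$|f(t\pm u)-f(t)|\le h_\pm^{-1/2}\ \text{ for }0\le u<h_\pm,\qquad |f(t\pm u)-f(t)|\ge h_\pm^{-1/2}\ \text{ for }u>h_\pm. \tag{6}$$

**Lemma C.1.** *For $x>0$, we have $|\{t:h_-(t)>x\,h_+(t)\}|\le5T/x$. The same holds with the signs exchanged.*

*Proof.* Cover the set by the intervals $[t,t+h_+(t)]$ attached to its points. By Vitali's covering lemma, some countable disjoint subfamily has total length at least one fifth of the measure of the set.

Suppose that $t<t'$ are both selected. Then $t'-t>h_+(t)$, so $(t'-t)(f(t')-f(t))^2>1$. Hence $h_-(t')\le t'-t$. The intervals $(t-h_-(t),t)$ at the selected points are therefore disjoint, and $\sum h_+\le x^{-1}\sum h_-\le T/x$. ∎

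*Proof of Theorem 3.2(b).* Fix $t$ and subtract a constant so that $f(t)=0$. Put $X_1(s)=X(t+s)-X(t)$ and $X_2(s)=X(t-s)-X(t)$. These are independent Brownian motions with nonnegative drifts, and

$$R_t(c)=\sup_s\{cs-X_1(s)\},\qquad L_t(c)=\sup_s\{-cs-X_2(s)\}.$$

The statistic $S_t^+$ increases when $R_t$ decreases or $L_t$ increases. We replace each path in turn by a driftless one.

*The right side.* Write $h=h_+(t)$. Stop $X_1$ at $h$ and raise its drift to $h^{-1/2}$. By (6), this decreases $R_t$. By time inversion, the new path satisfies $X_1(s)/s=\zeta+B(1/s-1/h)$, where $\zeta\sim N(h^{-1/2},1/h)$ and $B$ is an independent Brownian motion. Thus

$$R_t(c)=\sup_{v\ge0}\frac{(c-\zeta-B(v))_+}{v+1/h}\ge\sup_{v\ge0}\frac{(c-\zeta-B(v))_+}{v+2/h}.$$

If $\zeta$ had law $N(0,2/h)$, the last expression would be $R_t$ for a driftless path of length $h/2$. The density of $N(h^{-1/2},1/h)$ is at most $\sqrt{2e}$ times that of $N(0,2/h)$. So this replacement costs a factor $\sqrt{2e}$ in probability.

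*The left side.* Write $H=h_-(t)$ and $m=H^{-1/2}$. Extend $X_2$ to $[0,\infty)$ and lower its drift to $m\mathbf 1\{s>H\}$. This increases $L_t$. With respect to Brownian motion with constant drift $m$, the new law has density

$$\exp\big(-mX_2(H)+\tfrac12\big)\le\sqrt e\,\exp(mL_t(0)).$$

Let $(\ell_j,v_j)$ be the lengths and slopes of the faces of the convex minorant of $X_2$. For $c\ge0$ we have $L_t(c)=\sum_j\ell_j(-c-v_j)_+$, so only negative slopes matter. Under constant drift $m$, Lemma F.2 says that these faces form a Poisson process with intensity

$$(2\pi\ell)^{-1/2}e^{-\ell(v-m)^2/2}\,d\ell\,dv,\qquad v<0.$$

Tilting by $\exp(mL_t(0))=\exp(m\sum_{v_j<0}\ell_j|v_j|)$ gives a Poisson process with intensity $(2\pi\ell)^{-1/2}e^{-\ell(v^2+m^2)/2}$. The normalizing constant is

$$\exp\int_0^\infty\Big(\frac1{\sqrt{v^2+m^2}}-\frac1{v+m}\Big)dv=2.$$

By Lemma F.2, the tilted process consists of the negative faces of a driftless path of length $2H\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. This replacement costs a factor $2\sqrt e$.

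*Averaging.* Let $\pi(x)$ be the probability that $S^+>q$ for a driftless path whose left and right lengths have ratio $x$. It is nondecreasing in $x$. We have shown that

$$\mathbb P(S_t^+>q)\le2\sqrt2\,e\;\mathbb E\,\pi\big(4\mathcal E\,h_-(t)/h_+(t)\big).$$

Now let $t$ be uniform on $[0,T]$. By Lemma C.1, the argument of $\pi$ exceeds $x$ with probability at most $\min(1,20/x)\le21/(1+x)$. For a constant curve the ratio is $t/(T-t)$, which exceeds $x$ with probability $1/(1+x)$. Since $\pi$ is nondecreasing and $42\sqrt2\,e<162$, part (b) follows. ∎

### C.3 The exponent

By (b), it suffices to treat $f=0$. Give the two sides independent exponential lengths with mean 2. Their ratio has the law of $t/(T-t)$ for uniform $t$, so $\alpha_0(q)=2\mathbb P(S^+>q)$. We drop the subscript $t$.

By Lemma F.2,

$$L(c)=\sum_j\frac{\chi_j}{\cosh^2x_j}\,(\sinh x_j-c)_+,$$

where $(x_j)$ is a unit-rate Poisson process and the $\chi_j$ are independent $\chi_1^2$ variables. The variables $L(\sinh x)$ and $R(\sinh x)$ are maxima of drifted Brownian motions up to exponential times. They are independent and exponential, with rates $e^x$ and $e^{-x}$.

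Put $C(x)=\sum_{0<x_j\le x}\chi_j\tanh^2x_j$ and $\psi(\gamma)=(1-2\gamma)^{-1/2}-1$. For $\gamma<\frac12$,

$$x^{-1}\log\mathbb Ee^{\gamma C(x)}\to\psi(\gamma)\qquad(x\to\infty).$$

For $0\le\gamma<\frac12$, the left side is at most $\psi(\gamma)$. Note that $\psi(4/9)=2$ and $\psi'(4/9)=27$.

*Lower bound.* The event $\{D(\sinh x)>0\}$ has probability $(1+e^{2x})^{-1}$ and is independent of $C(x)$. On this event, $D(c)\ge L(c)-L(\sinh x)$ for $0\le c\le\sinh x$. Integrating over $c$ gives $S^+\ge C(x)$.

By the Gärtner–Ellis theorem, $\mathbb P(C(x)>27x)=e^{-(10+o(1))x}$. Taking $x=q/27$, we obtain

$$\mathbb P(S^+>q)\ge e^{-(12+o(1))q/27}=e^{-(4/9+o(1))q}.$$

*Upper bound.* If $S^+>0$, then $D(\sinh k)>0\ge D(\sinh(k+1))$ for some integer $k\ge0$. For this $k$,

$$S^+\le2\int_0^{\sinh(k+1)}L(c)\,dc\le C(k)+\Omega_k,\qquad \Omega_k=\sum_{x_j>k}\chi_j\min(1,2e^{k+1-x_j}).$$

The variable $\Omega_k$ is independent of $C(k)$. Its law does not depend on $k$, and it has exponential moments of every order below $\frac12$.

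We also have $L(\sinh k)\le2e^{-k}\Omega_k$. So, given the left path, the probability that $R(\sinh k)<L(\sinh k)$ is at most $2e^{-2k}\Omega_k$. Therefore

$$\mathbb P(S^+>q)\le2e^{-\gamma q}\,\mathbb E[\Omega_0e^{\gamma\Omega_0}]\sum_{k\ge0}e^{k(\psi(\gamma)-2)}.$$

The sum is finite for every $0<\gamma<4/9$. This proves (c). ∎

## D Proof of Theorem 3.3

Put $a=1/\beta$, $y=y_\beta$ and $k=1+2y$. When $\beta=\infty$, read $u^\beta$ as zero and restrict $u$ to $[0,1]$. Write $S^+(X)$ for $S_0^+(0)$ computed from the path $X$, and let $F=\int_0^\cdot f$.

The functional $S^+$ is homogeneous of degree two and invariant under Brownian scaling. Since $F$ is a power, or is zero,

$$\mathbb P(\mathbb D_\beta>q)=2\,\mathbb P\big(S^+(F+q^{-1/2}W)>1\big).$$

Changing a path by at most $\epsilon(1+|t|)$ changes $D(c)$ to a value between $D(c+\epsilon)-2\epsilon$ and $D(c-\epsilon)+2\epsilon$. So $w\mapsto S^+(F+w)$ is continuous for the norm $\sup_t|w(t)|/(1+|t|)$. Schilder's theorem holds in this norm [DS89]. It therefore suffices to prove that

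$$k\,S^+\Big(F+\int_0^\cdot\varphi\Big)\le\int\varphi^2\qquad\text{for all }\varphi\in L^2, \tag{7}$$

and that equality is attained at every positive value of $S^+$.

We have $S^+=\max_{\lambda\ge0}2\int_0^\lambda(L-R)$. Fix $\lambda>0$ and write $z=f+\varphi$.

On the left, $L(c)\le\int_0^\infty(z(-u)-c)_+\,du$. Hence

$$2\int_0^\lambda L\le\int_0^\infty\max_{0\le\vartheta\le\lambda}\{2z(-u)\vartheta-\vartheta^2\}\,du.$$

Use $2k\varphi\vartheta-\varphi^2\le k^2\vartheta^2$, and then convexity in $\vartheta$, which holds as $k>1$. This gives

$$2k\int_0^\lambda L-\int_{t<0}\varphi^2\le2k\lambda\int_0^\infty(y\lambda-u^\beta)_+\,du=\frac{2k\,y^{1+a}\lambda^{2+a}}{1+a}. \tag{8}$$

On the right, put $\delta(u)=(\lambda-u^\beta)_+/(1+k)$. For $c<\lambda$, the set $\{u:\lambda-\delta(u)<c\}$ is an initial interval, so $R(c)$ is at least the integral of $c-z$ over it. Thus

$$2\int_0^\lambda R\ge\int_0^\infty\{2(\lambda-z)\delta-\delta^2\}\,du.$$

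Using $2k\varphi\delta-\varphi^2\le k^2\delta^2$, we obtain

$$-2k\int_0^\lambda R-\int_{t>0}\varphi^2\le-\frac k{1+k}\int_0^\infty(\lambda-u^\beta)_+^2\,du=-\frac{k\lambda^{2+a}}{(1+y)(1+a)(2+a)}. \tag{9}$$

By the definition of $y$, the right sides of (8) and (9) sum to zero. This proves (7).

Every step is an equality for

$$\varphi(-u)=k\lambda\,\mathbf 1\{u^\beta<y\lambda\},\qquad\varphi(u)=k\delta(u).$$

Indeed, $z(-u)$ is then at least $\lambda$ on an initial interval and nonpositive afterwards. On the right, $z$ is nondecreasing and equals $\lambda-\delta$ wherever it is below $\lambda$. As $\lambda$ varies, $\int\varphi^2$ takes every positive value. The limit in the theorem is therefore $-k/2$.

Finally, $y$ solves

$$(1+a)\log y+\log(1+y)+\log(4+2a)=0.$$

The left side increases in $y$. At the root, $(1+a)\log y<-1$, so its derivative in $a$, namely $\log y+1/(2+a)$, is negative. Hence $y$ increases strictly with $a=1/\beta$. ∎

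## E Proof of Theorem 4.1

We couple the data with a white noise model, conditionally on the doses.

The weights $w_j$ are bounded above and away from zero. Let $\tau_j=\sum_{l\le j}w_l$ and $T=\tau_n$. Define $f=\theta_0(A_j)$ on the cell $[\tau_{j-1},\tau_j)$, and extend it to $T$ by continuity.

Given the doses, draw $t$ uniformly from $[0,T]$, independently of everything else. Let $i$ be the index of its cell, and put $c=f(t)$. The expectation in the theorem is $\mathbb P(c\notin\mathrm{CI}_i)$. Given the data, the law of $i$ is within constant factors of the uniform law, so $i$ and $I$ are interchangeable in $o_p$ and $O_p$ statements.

For a sequence $(b_j)$, we write $\int_t^ub$ for the oriented integral of the measure that spreads mass $b_j$ uniformly over cell $j$.

**Step 1: local scales.** Let $h$ and $H$ be the smaller and the larger of $h_-(t)$ and $h_+(t)$. By Lemma C.1, $H/h=O_p(1)$.

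If $h_+(t)<b\le T-t$, then $f(t+b)-f(t)>b^{-1/2}$. Since $\int_0^{T-b}\{f(u+b)-f(u)\}\,du=O(b)$, we get $|\{h_+<b\}|=O(b+b^{3/2})$. The same holds for $h_-$. Thus $h\ge n^{3/5}$ with probability tending to one, and we work on this event.

There, $\rho_{n,i}$ lies between two constant multiples of $h^{-1/2}$. For the upper bound, take $j$ to be a small multiple of $h$ and use (6). For the lower bound, either $j$ is at most a constant times $h$, or the second half of (6) applies.

**Step 2: the errors.** Let $\mathcal G_k$ be generated by all the doses and by the data outside fold $k$. For $j$ in fold $k$, put

$$\varepsilon_j=\xi_j-\theta_0(A_j),\qquad B_j=\mathbb E(\hat\xi_j\mid\mathcal G_k)-\theta_0(A_j).$$

Define $\zeta_j$ by

$$\hat w_j\{\hat\xi_j-\theta_0(A_j)\}=w_j\varepsilon_j+\hat w_jB_j+\zeta_j.$$

*The main term.* Given the doses, the $w_j\varepsilon_j$ are independent, with variances $w_j$ and bounded fourth moments. They are centered because $\mu_\infty=\mu_0$ or $g_\infty=g_0$.

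On an enlarged probability space, Skorokhod embedding represents their partial sums as a Brownian motion $W$ at stopping times. The increments of these times are independent, with means $w_j$ and bounded variances. By Kolmogorov's inequality, the times differ from the $\tau_j$ by $O_p(\sqrt n)$, uniformly in $j$. The modulus of continuity of $W$ then gives

$$\sup_u\Big|\int_0^uw\varepsilon-W(u)\Big|=O_p\big(n^{1/4}\sqrt{\log n}\big)=o_p(\sqrt h). \tag{10}$$

*The bias.* At $a=A_j$,

$$B_j=\int(\mu_0-\hat\mu_k)\Big(\frac{g_0}{\hat g_k}-1\Big)(a,\mathbf l)\,dP_{\mathbf L}(\mathbf l)+\hat m_k(a)-\int\hat\mu_k(a,\mathbf l)\,dP_{\mathbf L}(\mathbf l).$$

Apply the Cauchy–Schwarz and conditional Markov inequalities in each fold. They give $n^{-1}\sum_j\hat w_j|B_j|=O_p(r_n)$. Since $t$ is uniform, the weak-type Hardy–Littlewood maximal inequality, Assumption N3 and Step 1 give

$$\sup_{u\ne t}\frac{|\int_t^u\hat wB|}{|u-t|}=O_p(r_n)=o_p(\eta_n+h^{-1/2}). \tag{11}$$

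*The remainder.* Let $\zeta^{(k)}$ be $\zeta$ restricted to fold $k$. Given $\mathcal G_k$, its terms are independent and centered. By Assumptions CM, N1 and N2, their conditional variances $v_j$ satisfy $n^{-1}\sum v_j=o_p(1)$. The maximal inequality gives

$$\bar v:=\sup_{u\ne t}\frac{|\int_t^uv|}{|u-t|}=o_p(1).$$

Given $\mathcal G_k$ and $t$, Doob's inequality bounds the mean of $\sup_{|u-t|\le2^lh}|\int_t^u\zeta^{(k)}|$ by a constant times $(\bar v\,2^lh)^{1/2}$. Divide by $2^l\sqrt h$, and sum over $l\ge0$ and over the folds. This gives

$$\sup_u\frac{|\int_t^u\zeta|}{\sqrt h+|u-t|/\sqrt h}=o_p(1). \tag{12}$$

**Step 3: comparison of the paths.** Put

$$s=|u-t|,\qquad G(u)=\int_t^u(f(x)-c)\,dx\ge0,\qquad N(u)=W(t)-W(u).$$

For $\nu\ge0$, define

$$X_\nu(u)=-N(u)+G(u)-\nu(u-t),\qquad\hat X_\nu(u)=\int_t^u\hat w\,(\hat\xi-c-\eta_n-\nu).$$

By (6), $G(u)\ge(s-H)/\sqrt H$. Hence $s/\sqrt h\le\sqrt{H/h}\,(G(u)+\sqrt H)$.

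Combine this with (10)–(12) and with $\max_j|\hat w_j/w_j-1|=o_p(1)$. With probability tending to one, the margin absorbs the part of (11) that is $o_p(\eta_n)$. We obtain a random $\epsilon=o_p(1)$ such that

$$\operatorname{sign}(u-t)\{\hat X_\nu(u)-X_\nu(u)\}\le\epsilon\,\{\sqrt H+G(u)+\nu s\}\qquad\text{for all }u\text{ and all }\nu\ge0. \tag{13}$$

We may assume $0\le\epsilon\le\frac14$. Let $\Xi=\sup_u\{N(u)-G(u)/2\}$. The lower bound on $G$ gives $\Xi=O_p(\sqrt H)$. Put $\nu'=\nu(1-\epsilon)/(1+2\epsilon)$. Then (13) implies

$$-\hat X_\nu\le(1-2\epsilon)(N-G-\nu's)+2\epsilon(N-G/2)+\epsilon\sqrt H\qquad(u\le t),$$

$$-\hat X_\nu\ge(1+2\epsilon)(N-G+\nu's)-2\epsilon(N-G/2)-\epsilon\sqrt H\qquad(u\ge t).$$

Let $D$ refer to the white noise path $\int_0^\cdot f+W$. Let $\hat D$ refer to the data, with the cells parametrized as above. This parametrization does not affect its values at the knots. Taking suprema on each side of $t$ gives

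$$\hat D_t(c+\eta_n+\nu)\le D_t(c+\nu')+\delta,\qquad\delta=4\epsilon\Xi+2\epsilon\sqrt H=o_p(\sqrt h). \tag{14}$$

Next, $L_t(c+\nu)\le\Xi$. Bounding $R_t$ from below by the point $u=t+h$, and using (6), we get

$$D_t(c+\nu)\le\Xi+|N(t+h)|+\sqrt h-\nu h=O_p(\sqrt h)-\nu h. \tag{15}$$

**Step 4: coverage and length.** By Lemma 2.1(a), $S^+_{n,i}$ is computed from $\hat D_{\tau_i}$. The path $\hat X_\nu$ is linear on $[t,\tau_i]$. Considering the two signs of its slope shows that, at the levels $c+\eta_n+\nu$,

$$(\hat D_{\tau_i})_+\le\big(\hat D_t+\hat w_i|\hat\xi_i-c|\big)_+.$$

The added term is $O_p(1)$, so it can be included in $\delta$. By (14),

$$S^+_{n,i}(c+\eta_n)\le\frac{1+2\epsilon}{1-\epsilon}\;2\int_0^\infty\big(D_t(c+\nu)+\delta\big)_+\,d\nu.$$

By (15), the integrand is $O_p(\sqrt h)$ and vanishes beyond a point of order $O_p(h^{-1/2})$. Hence

$$S^+_{n,i}(c+\eta_n)\le S_t^++o_p(1).$$

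By symmetry, $S^-_{n,i}(c-\eta_n)\le S_t^-+o_p(1)$.

The interval $\mathrm{CI}_i$ misses $c$ only if one of these two statistics exceeds $q$. Given the doses, $f$ is a fixed monotone function, $W$ is a Brownian motion, and $t$ is uniform and independent of $W$. So

$$\mathbb P(c\notin\mathrm{CI}_i)\le\mathbb E\,\alpha_f(q')+o(1)\le\alpha^*(q')+o(1).$$

The bound $\bar\alpha(q)$ follows from Theorem 3.2(a) and the continuity of $\bar\alpha$.

For the length, note that $(\hat D_u)_-$ is nonincreasing in $u$. By (14) and (15),

$$S^-_{n,i}(c+\eta_n+x)\ge2\int_0^x\big(\nu h/2-O_p(\sqrt h)\big)_+\,d\nu.$$

This exceeds $q$ for some $x=O_p(h^{-1/2})$. So the upper end of $\mathrm{CI}_i$ is at most $c+2\eta_n+O_p(h^{-1/2})$. The lower end is symmetric, and $h^{-1/2}=O_p(\rho_{n,i})$ by Step 1. ∎

## F Results on Brownian motion

**Lemma F.1** (Williams; see [PR12, Proposition 12]). *Given that standard Brownian motion $W$ first hits $y>0$ at time $s$, the process $(y-W(u))_{u\le s}$ is a three-dimensional Bessel bridge from $y$ to $0$. It has the law of $|y(1-u/s)\mathbf e_1+\mathbf b(u)|$, where $\mathbf e_1$ is a unit vector and $\mathbf b$ is a Brownian bridge in $\mathbb R^3$ from $0$ to $0$ on $[0,s]$.*

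**Lemma F.2** ([Gro83]; [PU12, Corollaries 2 and 3]). *Run Brownian motion with drift $m$ up to an independent exponential time of rate $r^2/2$. The lengths $\ell$ and slopes $v$ of the faces of its convex minorant form a Poisson process with intensity*

$$(2\pi\ell)^{-1/2}\exp\big(-\ell\{(v-m)^2+r^2\}/2\big)\,d\ell\,dv.$$

*On $[0,\infty)$ the same holds with $r=0$ and $v<m$.*

**Lemma F.3** (Gaussian isoperimetry, [Bor75]). *Let $Z$ be a measurable functional with $|Z(w+\int_0^\cdot\varphi)-Z(w)|\le\|\varphi\|_{L^2}$ for all $w$ and $\varphi$. For $u\le z$,*

$$\Phi^{-1}\big(\mathbb P(Z(W)>u)\big)\ge\Phi^{-1}\big(\mathbb P(Z(W)>z)\big)+z-u.$$

**Lemma F.4** (Kac–Spitzer; it also follows from [PU12, Theorem 1]). *If $B$ is Brownian motion with constant drift, started at zero, then*

$$\mathbb E\max_{[0,b]}B=\int_0^bs^{-1}\,\mathbb E(B(s))_+\,ds.$$
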